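\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\TAS}{\texttt{test\&set()}}
\newcommand{\compete}{\texttt{compete()}}
\newcommand{\win}{\texttt{win}}
\newcommand{\lose}{\texttt{lose}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\title{Simple Deterministic Test-and-Set in Optimal Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A test-and-set object returns 0 to the first operation applied to it and 1 to all later ones.
Giakkoupis, Helmi, Higham and Woelfel proved that, for $n$ asynchronous processes, this object has a deterministic obstruction-free implementation from $\Theta(\log n)$ atomic registers of $\Theta(\log n)$ bits, with solo step complexity $\Theta(\log n)$.
This number of registers is asymptotically optimal.
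Most of their proof concerns a sifter, an object that eliminates a constant fraction of its callers but never all of them.

We give a short, self-contained proof of their theorem, based on a new sifter with the same guarantee.
The sifter consists of five registers that store one process identifier each, and it needs no snapshot object.
Its analysis takes four short lemmas.
\end{abstract}

\section{Introduction}

A \emph{test-and-set} (\emph{TAS}) object is a shared bit that lets exactly one of several competing processes learn that it came first.
We consider the problem of implementing this object from atomic read/write registers, in an asynchronous system of $n$ processes.
No deterministic implementation is wait-free, since TAS solves consensus for two processes~\cite{Her91}.
One therefore asks for \emph{obstruction-freedom}~\cite{HLM03}: a process must finish whenever it is allowed to run alone for long enough.
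The number of steps that this can take, starting from any reachable configuration, is the \emph{solo step complexity}.

Styer and Peterson~\cite{SP89} showed that deadlock-free leader election, in which processes may wait for each other, has space complexity $\Theta(\log n)$.
The lower bound of $\Omega(\log n)$ registers holds for obstruction-free TAS as well~\cite{GW12}.
Giakkoupis, Helmi, Higham and Woelfel first obtained an upper bound of $O(\sqrt n)$~\cite{GHHW13}, and then matched the lower bound~\cite{GHHW15,GHHW16}.
Recently, Alistarh and Ellen~\cite{AE26} found a short algorithm with constant solo step complexity.
It uses fresh registers on each of an unbounded number of levels, so it does not yield a space bound.

This paper gives a simpler proof of the main theorem of~\cite{GHHW16}.

\begin{theorem}\label{thm:main}
For $n\geq 2$ processes, a linearizable TAS object has a deterministic obstruction-free implementation that uses $\Theta(\log n)$ registers of $\Theta(\log n)$ bits and has solo step complexity $\Theta(\log n)$.
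\end{theorem}

As in~\cite{GHHW16}, processes pass through a chain of \emph{sifters}, a device that originates in randomized TAS algorithms~\cite{AA11,GW12}.
Each caller of an $f(k)$-sifter that finishes either wins or loses.
If there are $k\geq1$ callers, then at most $f(k)$ win, and not all $k$ lose.
The difficulty lies in making $f(k)$ a constant fraction of $k$ with a constant number of registers.
Our contribution is the following construction and its proof.

\begin{theorem}\label{thm:sifter}
For $n$ processes, a $\lfloor(2k+1)/3\rfloor$-sifter has a deterministic obstruction-free implementation from five registers of $\lceil\log_2(n+1)\rceil$ bits, with solo step complexity at most $36$.
\end{theorem}

The sifter of~\cite{GHHW16} achieves the same function $f$.
It uses two arrays of three components each, and processes try to fill them with their own identifiers.
Entries of the second array carry a \emph{signature}, which is a view of the first array, and the proof must control how a signature can disappear and then reappear.
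That analysis takes fifteen lemmas.
It also assumes that all six components can be read atomically, so a snapshot object with bounded registers has to be constructed and proved linearizable.

We keep three ideas from that sifter.
Processes race on three registers and yield to a competitor that has two of them.
Success in that race is what permits a process to write again to another array.
And the intervals between consecutive winners are charged to losers, at most two to each loser.

The new ingredient is the way the arrays interact.
The other array has only \emph{two} registers, and a majority in the race counts only if its owner appears in one of them.
A pigeonhole argument about three processes and two registers (Lemma~\ref{lem:takeover}) then replaces the signatures and their analysis.
Moreover, the argument works when registers are read one at a time, so the snapshot object disappears too.
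The randomized results of~\cite{GHHW16} are not treated here; they use Theorem~\ref{thm:main} only through its statement.

Section~\ref{sec:model} fixes the model.
Section~\ref{sec:tas} derives Theorem~\ref{thm:main} from Theorem~\ref{thm:sifter}, which is proved in Section~\ref{sec:sifter}.
The proofs rely on no outside results.

\section{Model and Preliminaries}\label{sec:model}

There are $n\geq2$ processes, with identifiers $1,\dots,n$.
They share atomic registers, each of which can be read and written by all processes.
A \emph{step} is one read or one write, together with the local computation that follows it.
An \emph{execution} is an arbitrary interleaving of steps that starts in the initial configuration.
It is \emph{complete} if it is finite and every method call that begins in it also returns.

An implementation is \emph{obstruction-free} if, from every reachable configuration, a process that runs alone finishes its method call.
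Its \emph{solo step complexity} is the maximum length of such a run.
Every finite execution of an obstruction-free implementation can be extended to a complete one without starting new calls: run the unfinished calls alone, one after another.

A TAS object has a one-bit state, initially 0.
Its operation \TAS{} returns the state and changes it to 1.
An implementation is \emph{linearizable}~\cite{HW90} if, in every finite execution, all finished calls and some of the unfinished ones can be assigned points within their durations, so that performing the operations atomically at these points produces the observed responses.
If an execution has this property, then so does each of its prefixes: keep the calls whose points lie in the prefix.

An \emph{$f(k)$-sifter} has one method, \compete{}, which each process may call at most once, and which returns \win{} or \lose{}.
We call the process a \emph{winner} or a \emph{loser} accordingly.
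An execution with $k\geq1$ callers must have at most $f(k)$ winners and at most $k-1$ losers.

\section{Deterministic Test-and-Set from Sifters}\label{sec:tas}

We first prove Theorem~\ref{thm:main}, assuming Theorem~\ref{thm:sifter}.
The reduction is known: it combines the chain of sifters from~\cite{GHHW16} with the usual one-bit doorway~\cite{AAGGG10,GHW10}.

Let $\ell=\lceil\log_{3/2}n\rceil$.
Take $\ell$ copies $S_1,\dots,S_\ell$ of the sifter, and a one-bit register $D$, initially 0.
To perform \TAS{}, a process reads $D$, and returns 1 if $D=1$.
Otherwise it writes 1 to $D$ and calls \compete{} on $S_1,\dots,S_\ell$ in turn.
It returns 1 as soon as it loses, and returns 0 if it wins all $\ell$ sifters.
Because of $D$, no process calls a sifter twice.

This implementation uses $5\ell+1$ registers of at most $\lceil\log_2(n+1)\rceil$ bits.
Its solo step complexity is at most $36\ell+2$.
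It is also at least $\ell$, because a process that runs alone from the initial configuration visits every sifter.

For linearizability it suffices to consider a complete execution with at least one call.
Let $k_0$ be the number of processes that read 0 from $D$, and let $k_i$ be the number of winners of $S_i$.
Then $1\leq k_0\leq n$, and the sifter guarantee gives
\[
  0\;\leq\; k_i-1\;\leq\;\tfrac23\,(k_{i-1}-1)\qquad\text{for }1\leq i\leq\ell .
\]
Hence $0\leq k_\ell-1\leq(2/3)^\ell(n-1)<1$, and exactly one call returns 0.
We linearize that call at the first write to $D$ in the execution.
This point lies within the call, since the call reads 0 from $D$ and later writes to $D$.
Every other call either reads 1 from $D$, or writes to $D$ and then takes further steps.
Its last step therefore follows the first write to $D$, and we linearize it at that last step.
The call that returns 0 comes first, which proves Theorem~\ref{thm:main}.

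\section{Sifter Implementation}\label{sec:sifter}

Figure~\ref{fig:sifter} shows the sifter of Theorem~\ref{thm:sifter}.
It uses an array $A$ of two registers and an array $B$ of three.
A process writes only its own identifier.
It begins with a write to $A$ and then tries to fill all five registers, always giving priority to $B$.
It gives up if it finds itself missing from $A$, or if it finds a competitor that appears in $A$ and has a majority in $B$.

\begin{figure}[ht]
\centering
\begin{minipage}{0.94\textwidth}
\textbf{Shared registers:} $A[0],A[1]$ and $B[0],B[1],B[2]$, with values in $\{1,\dots,n\}\cup\{\bot\}$, all initially $\bot$.

\medskip
\hrule
\smallskip
\textbf{Method} \compete{}

\smallskip
\begin{tabular}{@{}r@{\quad}l@{}}
1 & $R:=A[0]$\\
2 & \textbf{loop}\\
3 & \qquad write $p$ to register $R$\\
4 & \qquad read $B[0],B[1],B[2],A[0],A[1]$, in this order, into local arrays $b$ and $a$\\
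5 & \qquad \textbf{if} $p$ does not occur in $a$ \textbf{then return} \lose\\
6 & \qquad \textbf{if} some $q\notin\{p,\bot\}$ occurs in $a$ and at least twice in $b$ \textbf{then return} \lose\\
7 & \qquad \textbf{if} all five values read equal $p$ \textbf{then return} \win\\
8 & \qquad $R:=$ the first register in Line~4 from which a value other than $p$ was read\\
\end{tabular}
\smallskip
\hrule
\end{minipage}
\caption{The sifter, as executed by process $p$. The local variable $R$ names a register. Line~4 consists of five separate steps.}
\label{fig:sifter}
\end{figure}

\subsection{Intuition for Correctness}

Suppose that $p$ has filled $B$ and stays in $A$.
Any competitor that now reads the five registers loses, and this remains true after one register of $B$ is overwritten.
So $B$ can be taken from $p$ only if two other processes write to it on the strength of old information.
Together with $p$, these are three processes, while $A$ has room for two.
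One of the two writers is therefore missing from $A$, and it loses right after its write.

Now suppose that some process has won, and that $q$ wins later.
Before $q$ takes its second register of $A$ from a process $r$, it must fill $B$.
Process $r$ must also fill $B$ after its own write to $A$, unless it loses first.
If both succeed, then one of them takes $B$ from the other while the other is still in $A$.
In each case some process loses.

\subsection{Notation and Terminology}

Fix a complete execution with $k\geq1$ callers.
\emph{Time} $t$ refers to its $t$-th step, and the value of a register at time $t$ is its value just after that step.
A process $p$ \emph{holds} a register if the value of the register is $p$.
It is \emph{present} if it holds a register of $A$, and \emph{absent} otherwise.
It \emph{leads} if it is present and holds all three registers of $B$.

A \emph{round} is one iteration of the loop.
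It \emph{starts} at the time of its write, and its five reads form its \emph{collect}.
At the end of a round, the process loses, wins, or \emph{selects} a register in Line~8.

For each loser, we \emph{mark} its last write to $A$ and, if there is one, its last write to $B$.

\subsection{Proof of Correctness}

We begin with the facts that allow us to do without snapshots.

\begin{observation}\label{obs}
Let $p$ be a process.
\begin{enumerate}
\item[(a)] If $p$ holds a register at time $t$ and does not write to it in $(s,t]$, then $p$ holds it throughout $[s,t]$.
\item[(b)] If $p$ wins or selects a register of $A$ at the end of a round, then $p$ leads at the start of that round. If it wins, then it holds all five registers at that time.
\end{enumerate}
\end{observation}

\begin{proof}
Part (a) holds because no other process writes the value $p$.
In part (b), the collect returns $p$ from all of $B$ and from a register of $A$, and from all five registers if $p$ wins.
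By (a), $p$ holds these registers at the start of the round.
\end{proof}

\begin{lemma}\label{lem:survivor}
Some process wins.
\end{lemma}

\begin{proof}
Suppose that all callers lose.
Let the last write to $A$ be by $p$, at time $t$.
The final collect of $p$ follows this write and finds $p$ in $A$.
So $p$ loses in Line~6, because of a process $q\neq p$, and from time $t$ on the two values in $A$ are $p$ and $q$.
By Observation~\ref{obs}(a), $q$ holds its register of $A$ throughout its own final collect.
So $q$ also loses in Line~6, because of a process $r\neq q$.

In their final collects, $p$ reads $q$ from two registers of $B$, and $q$ reads $r$ from two registers of $B$.
Some register $B[j]$ belongs to both pairs.
When $q$ reads $r$ from $B[j]$ it has finished writing, so $B[j]$ never has value $q$ afterwards.
Hence $p$'s read of $B[j]$ precedes $q$'s.
As $q$ reads $A$ after $B$, it reads $A$ after time $t$, and so $r=p$.
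Thus $B[j]$ has value $q$ during the final collect of $p$, and value $p$ later.
This is impossible, since $p$ does not write again.
\end{proof}

The next two lemmas bound the number of winners.

\begin{lemma}\label{lem:takeover}
Suppose that $p$ leads at time $s$, another process leads at time $t>s$, and $p$ holds one fixed register of $A$ throughout $[s,t]$.
Then $(s,t]$ contains a marked write.
\end{lemma}

\begin{proof}
Processes other than $p$ write to $B$ at least three times in $(s,t]$.
Let $t_1<t_2$ be the times of the first two of these writes.
Throughout $[s,t_2)$, process $p$ holds a fixed register of $A$ and the two registers of $B$ that are not written at time $t_1$.
Hence any other process that performs a whole collect within $(s,t_2)$ loses at the end of it.
There is a collect between any two writes by the same process.
So each of the writes at $t_1$ and $t_2$ is the first write after time $s$ by the process that performs it.
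In particular, the two writers are distinct.

At time $s$, process $p$ holds one of the two registers of $A$, so one of the two writers is absent.
Its first write after time $s$ goes to $B$, so it stays absent during the collect that follows, and it loses in Line~5.
That write is therefore marked.
\end{proof}

\begin{lemma}\label{lem:winners}
If the last writes of two winners occur at times $t<t'$, then $(t,t']$ contains a marked write.
\end{lemma}

\begin{proof}
Call the winners $p$ and $q$, respectively.
By Observation~\ref{obs}(b), $p$ holds all five registers at time $t$, and $q$ holds all five at time $t'$.
So $q$ writes to both registers of $A$ in $(t,t']$.
Let its last write to $A$ go to $A[i]$, and consider the round of $q$ just before that write.
Let $s$ be the start of this round, and $v$ the time at which it reads $A[i]$.
Then $t<s<v<t'$, and $q$ does not write to $A[1-i]$ after time $s$.
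By Observation~\ref{obs},
\begin{equation}\label{eq:q}
  q\text{ leads at time }s\text{ and holds }A[1-i]\text{ throughout }[s,t'].
\end{equation}

Let $r$ be the value read at time $v$.
We have $r\neq q$ by Line~8, and $r\neq\bot$ because $v>t$.
If $r=p$, then $p$ holds $A[i]$ throughout $[t,v]$, and Lemma~\ref{lem:takeover} gives a marked write in $(t,s]$.
So assume that $r\neq p$, and let $w$ be the time of the last write to $A$ by $r$ before time $v$.
Then $w>t$, because $r$ is absent at time $t$.
By Observation~\ref{obs}(a),
\begin{equation}\label{eq:r}
  r\text{ holds }A[i]\text{ throughout }[w,v].
\end{equation}

If the write at time $w$ is marked, we are done.
Otherwise $r$ goes on to win or to write to $A$ again.
Let $c\geq w$ be the earliest start of a round at whose end $r$ wins or selects a register of $A$.
Then $r$ does not write to $A$ in $(w,c]$, and $r$ leads at time $c$ by Observation~\ref{obs}(b).
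In particular, $c\neq s$.

If $c<s$, then $r$ holds $A[i]$ throughout $[c,s]$ by~\eqref{eq:r}, and Lemma~\ref{lem:takeover} gives a marked write in $(c,s]\subseteq(t,t']$.

If $c>s$, note that $r$ is present throughout $[w,c]$ by Observation~\ref{obs}(a), but absent at time $t'>w$.
Hence $c<t'$.
So $q$ holds $A[1-i]$ throughout $[s,c]$ by~\eqref{eq:q}, and Lemma~\ref{lem:takeover} gives a marked write in $(s,c]\subseteq(t,t']$.
\end{proof}

The last lemma does not refer to the fixed execution.

\begin{lemma}\label{lem:solo}
From any reachable configuration, a process that runs alone finishes \compete{} within $36$ steps.
\end{lemma}

\begin{proof}
Let the process finish its current round and perform one more.
If it has not returned, then it holds at least one register, and its latest collect shows the current values of all five.
Each further round gives it one more register, so it returns within four further rounds.
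This makes at most six rounds of six steps each.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sifter}]
Each of the five registers has $n+1$ possible values, and Lemma~\ref{lem:solo} gives obstruction-freedom and the step bound.
Consider any execution with $k\geq1$ callers.
Take a finite prefix that contains all of its invocations and responses, and extend it to a complete execution with the same callers.
The numbers of winners and losers cannot decrease, so it suffices to bound them in this complete execution.

Let it have $m$ winners and $k-m$ losers.
Lemma~\ref{lem:survivor} gives $m\geq1$.
Let $t_1<\dots<t_m$ be the times of the winners' last writes.
By Lemma~\ref{lem:winners}, each of the $m-1$ disjoint intervals $(t_j,t_{j+1}]$ contains a marked write.
There are at most two marked writes per loser.
Hence $m-1\leq2(k-m)$, that is, $m\leq\lfloor(2k+1)/3\rfloor$.
\end{proof}

\begin{thebibliography}{99}

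\bibitem{AA11}
D.~Alistarh and J.~Aspnes.
Sub-logarithmic test-and-set against a weak adversary.
In \emph{Proc.\ 25th DISC}, pages 97--109, 2011.

\bibitem{AAGGG10}
D.~Alistarh, H.~Attiya, S.~Gilbert, A.~Giurgiu, and R.~Guerraoui.
Fast randomized test-and-set and renaming.
In \emph{Proc.\ 24th DISC}, pages 94--108, 2010.

\bibitem{AE26}
D.~Alistarh and F.~Ellen.
An obstruction-free implementation of test-and-set from registers with constant solo step complexity.
arXiv:2612.04240, 2026.

\bibitem{GHHW13}
G.~Giakkoupis, M.~Helmi, L.~Higham, and P.~Woelfel.
An $O(\sqrt n)$ space bound for obstruction-free leader election.
In \emph{Proc.\ 27th DISC}, pages 46--60, 2013.

\bibitem{GHHW15}
G.~Giakkoupis, M.~Helmi, L.~Higham, and P.~Woelfel.
Test-and-set in optimal space.
In \emph{Proc.\ 47th STOC}, pages 615--623, 2015.

\bibitem{GHHW16}
G.~Giakkoupis, M.~Helmi, L.~Higham, and P.~Woelfel.
Deterministic and fast randomized test-and-set in optimal space.
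arXiv:1608.06033, 2016.

\bibitem{GW12}
G.~Giakkoupis and P.~Woelfel.
On the time and space complexity of randomized test-and-set.
In \emph{Proc.\ 31st PODC}, pages 19--28, 2012.

\bibitem{GHW10}
W.~Golab, D.~Hendler, and P.~Woelfel.
An $O(1)$ RMRs leader election algorithm.
\emph{SIAM J.\ Comput.}, 39(7):2726--2760, 2010.

\bibitem{Her91}
M.~Herlihy.
Wait-free synchronization.
\emph{ACM Trans.\ Program.\ Lang.\ Syst.}, 13(1):124--149, 1991.

\bibitem{HLM03}
M.~Herlihy, V.~Luchangco, and M.~Moir.
Obstruction-free synchronization: Double-ended queues as an example.
In \emph{Proc.\ 23rd ICDCS}, pages 522--529, 2003.

\bibitem{HW90}
M.~Herlihy and J.~Wing.
Linearizability: A correctness condition for concurrent objects.
\emph{ACM Trans.\ Program.\ Lang.\ Syst.}, 12(3):463--492, 1990.

\bibitem{SP89}
E.~Styer and G.~L. Peterson.
Tight bounds for shared memory symmetric mutual exclusion problems.
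In \emph{Proc.\ 8th PODC}, pages 177--191, 1989.

\end{thebibliography}

\end{document}
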